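\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{Conditioning of Random Feature Matrices:\\ A Short Proof by Entrywise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chen and Schaeffer on the conditioning of random Fourier feature matrices below, above, and at the interpolation threshold. The original argument rests on the matrix Bernstein inequality, and through it on Lieb's concavity theorem. We instead delete one sample from the Gram matrix. In a suitable basis, the effect on the matrix exponential can be read off by comparing two matrices with nonnegative entries, and both tails of the spectrum then follow from a one-line differential inequality. No concentration theorem is quoted. On the range of accuracies treated by the original proof, the constant in the sample complexity drops from $4$ to $1$, for matrices of every size.
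\end{abstract}

\section{Introduction}

A random feature model fits data by a linear combination of functions whose inner parameters are drawn at random and then frozen \cite{RR}. For Fourier features, samples $\bx_1,\dots,\bx_m\in\mathbb{R}^d$ and weights $\bomega_1,\dots,\bomega_N\in\mathbb{R}^d$ determine the matrix $\A=[\exp(i\langle\bx_j,\bomega_k\rangle)]\in\mathbb{C}^{m\times N}$. Training amounts to solving a linear system in $\A$, so its stability is governed by the extreme singular values of this matrix.

In \cite[Theorem 3.1]{CS}, Chen and Schaeffer described these singular values for Gaussian data and weights that are sufficiently spread out. The matrix is well-conditioned once one of $m$ and $N$ exceeds the other by a logarithmic factor, and it is ill-conditioned when $m=N$. This is the main theorem of their paper and the basis of their account of double descent. The purpose of this note is to prove it from first principles.

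\subsection{Related Work}

In \cite{CS}, the deviation of the Gram matrix from the identity is split into three terms. The principal term is a sum of centered matrices, whose norms are estimated by Gershgorin's theorem and whose matrix variance is estimated separately. These bounds are inserted into the matrix Bernstein inequality \cite[Corollary 8.15]{FR}, which is derived from Lieb's concavity theorem. In \cite{CSW}, a two-term splitting was used to treat separated or subgaussian inputs, again with the matrix Bernstein inequality. The same pattern was followed in \cite{YS} for weights with a Student's $t$ distribution.

The difficulty in these arguments lies in the concentration of a sum of independent rank-one matrices, for which several proofs are known. In \cite{Rud,T15}, the expected deviation is bounded by symmetrization and a noncommutative Khintchine inequality. In \cite{AW,Oli}, the trace of the matrix exponential is controlled by the Golden--Thompson inequality, and in \cite{T12} by Lieb's theorem. In \cite{MJCFT}, a differential inequality for this trace is obtained from exchangeable pairs and a mean value trace inequality. In \cite{T25}, the smallest eigenvalue is treated by Stein's method and Stahl's theorem (formerly the BMV conjecture). One could shorten \cite{CS} by quoting the matrix Chernoff bound of \cite{T12}, but this would leave the difficulty inside the citation.

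\subsection{Contributions}

In place of these tools we use the following fact: if $\bH$ is Hermitian and $\bv$ is a unit vector, then
\begin{equation}\label{eq: key}
\bv^*e^{\bH+\theta\bv\bv^*}\bv\leq e^{\theta}\,\bv^*e^{\bH}\bv\qquad\text{for }\theta\geq0,
\end{equation}
and the reverse holds for $\theta\leq 0$. The reason is that the powers of a matrix with nonnegative entries increase with those entries.

\begin{itemize}
\item Given \eqref{eq: key}, the concentration step is the single chain of inequalities \eqref{eq: chain}, read in one direction for each tail. There is no centering, symmetrization, or variance estimate. The only matrix analysis assumed is the spectral theorem and the min--max principle.
\item At the interpolation threshold, the bound on the smallest eigenvalue comes from the same second moment that is used in the other two regimes. The bound on the largest eigenvalue comes from the trace of a square.
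\item Several ingredients are borrowed. The Frobenius norm estimate and the test vector for the smallest eigenvalue are from \cite{CS}, and the kernel matrix is compared directly with the identity as in \cite{CSW}. The use of the trace exponential is due to \cite{AW}. The basis in which we prove \eqref{eq: key} was used by Katsnelson \cite{Kat} for the rank-one case of Stahl's theorem. The chain \eqref{eq: chain} is a matrix analogue of the scalar size-bias argument of \cite{GG,AB}. The tail bound it yields is a known case of the matrix Chernoff inequality \cite{T12}; our contribution is this derivation, which we have not seen elsewhere.
\end{itemize}

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, $\bI$ for the identity matrix, and $\A^*$ for the conjugate transpose of $\A$. The Euclidean and operator norms are $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$. For Hermitian matrices, $\preceq$ is the semidefinite order and $\lambda_k$ is the $k$-th largest eigenvalue. The symbols $\E_{\bx}$ and $\Prob_{\bx}$ refer to the draw of the data with the weights held fixed.

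\section{Condition Number of Random Feature Matrices}

We first fix the model, which is that of \cite{CS}, and then state the theorem.

\subsection{Main Result}

\begin{assumption}\label{assumption}
The vectors $\bx_j\sim\mathcal{N}(\boldsymbol{0},\gamma^2\bI_d)$, $j\in[m]$, and $\bomega_k\sim\mathcal{N}(\boldsymbol{0},\sigma^2\bI_d)$, $k\in[N]$, are independent, and $\A\in\mathbb{C}^{m\times N}$ has entries $a_{j,k}=\exp(i\langle\bx_j,\bomega_k\rangle)$.
\end{assumption}

\begin{theorem}[\textbf{Conditioning in Three Regimes}]\label{thm: main}
Suppose that Assumption \ref{assumption} holds. Let $\eta,\delta>0$ and $C\geq\frac{1+3\eta}{2}$.
\begin{itemize}
\item[(a)] (\textbf{Underparameterized Regime}) If
\begin{equation}\label{eq: conditions}
m\geq C\eta^{-2}N\log\left(\frac{2N}{\delta}\right)
\quad\text{and}\quad
\sqrt{\delta}\,\eta\,(4\gamma^2\sigma^2+1)^{\frac d4}\geq N,
\end{equation}
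then, with probability at least $1-2\delta$,
\[
\left|\lambda_k\left(\frac1m\A^*\A\right)-1\right|\leq3\eta\qquad\text{for all }k\in[N].
\]
\item[(b)] (\textbf{Overparameterized Regime}) If
\[
N\geq C\eta^{-2}m\log\left(\frac{2m}{\delta}\right)
\quad\text{and}\quad
\sqrt{\delta}\,\eta\,(4\gamma^2\sigma^2+1)^{\frac d4}\geq m,
\]
then, with probability at least $1-2\delta$,
\[
\left|\lambda_k\left(\frac1N\A\A^*\right)-1\right|\leq3\eta\qquad\text{for all }k\in[m].
\]
\item[(c)] (\textbf{Interpolation Threshold}) If $m=N\geq2$, then
\begin{align*}
\E\,\lambda_{\min}\left(\frac1N\A^*\A\right)&\leq\left(1-\frac1N\right)^{\frac12}(4\gamma^2\sigma^2+1)^{-\frac d4}+\frac1N,\\
\E\,\lambda_{\max}\left(\frac1N\A^*\A\right)&\geq2-\frac1N.
\end{align*}
\end{itemize}
In particular, for all $m$ and $N$, one may take $C=1$ when $\eta\leq\frac13$ and $C=4$ when $\eta\leq\frac73$.
\end{theorem}

Section \ref{sec: proof} contains the proof. For comparison, the argument in \cite{CS} assumes $\eta\leq\frac13$ and gives $C=4$ provided that $\min\{m,N\}>25$. Theorem \ref{thm: main} therefore contains the whole of the theorem proved there, with a smaller constant.

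\begin{remark}
The statement in \cite{CS} reads ``$\eta,\delta>0$'', and the restriction $\eta\leq\frac13$ is made in the proof, where the Bernstein inequality is applied. Only $\eta<\frac13$ gives a bound on the condition number. With a fixed $C$, the conditions \eqref{eq: conditions} alone cannot suffice for unbounded $\eta$. They hold for $m=1$, $\delta=\frac14$, $\eta^2=CN\log(8N)$ and large $\gamma\sigma$, whereas $\lambda_{\max}(\A^*\A)=N>1+3\eta$ for large $N$. Whether a fixed $C$ works for arbitrarily large $\eta$ when $m>N$ is imposed separately is settled neither by the proof in \cite{CS} nor by ours.
\end{remark}

\begin{remark}
Normality is used only to evaluate the number
\[
q=\E\exp(i\langle\bx_1-\bx_2,\bomega_1-\bomega_2\rangle),
\]
which is symmetric in the data and the weights. The same proof applies to i.i.d.\ data and i.i.d.\ weights with any two distributions, with $q^{-1/2}$ in place of $(4\gamma^2\sigma^2+1)^{d/4}$.
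\end{remark}

\section{Proof of the Conditioning in Three Regimes}\label{sec: proof}

All three parts use the identity \eqref{eq: frobenius} below. Parts (a) and (b) also use Lemma \ref{lm: tails}, which is proved in full, together with \eqref{eq: key}, in Appendix \ref{app: proofs}.

\begin{proof}[Proof of Theorem \ref{thm: main}]
Let $\bv_1,\dots,\bv_m$ be the columns of $N^{-1/2}\A^*$. They are unit vectors, and they are i.i.d.\ once the weights are fixed. Set
\[
\bS=\frac1N\A^*\A=\sum_{j=1}^m\bv_j\bv_j^*,\qquad
\bK=N\,\E_{\bx}[\bv_1\bv_1^*],\qquad r=\frac mN,
\]
so that $\E_{\bx}\bS=r\bK$. The entries of $\bK$ are $K_{k,\ell}=\exp(-\frac{\gamma^2}{2}\|\bomega_k-\bomega_\ell\|_2^2)$. Thus $K_{k,k}=1$, and for $k\neq\ell$ a Gaussian integral over $\bomega_k-\bomega_\ell\sim\mathcal{N}(\boldsymbol{0},2\sigma^2\bI_d)$ gives $\E|K_{k,\ell}|^2=(4\gamma^2\sigma^2+1)^{-d/2}=:q$. Hence
\begin{equation}\label{eq: frobenius}
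\E\|\bK-\bI\|_F^2=N(N-1)\,q.
\end{equation}

For Part (a), Markov's inequality and the second condition in \eqref{eq: conditions} give $\Prob(\|\bK-\bI\|_F>\eta)\leq N^2q/\eta^2\leq\delta$. Fix weights outside this event, so that
\[
(1-\eta)r\,\bI\preceq\E_{\bx}\bS\preceq(1+\eta)r\,\bI.
\]
Lemma \ref{lm: tails} with $\mu=(1\pm\eta)r$ and $t=(1\pm3\eta)r$ shows that each of the events $\lambda_{\max}(\bS)>(1+3\eta)r$ and $\lambda_{\min}(\bS)<(1-3\eta)r$ has $\Prob_{\bx}$-probability at most
\[
N\exp\left(-\frac{2\eta^2r}{1+3\eta}\right)\leq N\exp\left(-\frac{\eta^2m}{CN}\right)\leq\frac\delta2.
\]
(If $\eta\geq\frac13$, the second event is empty.) Since $\frac1m\A^*\A=\bS/r$, the conclusion fails with total probability at most $2\delta$.

For Part (b), apply Part (a) to $\A^T$. This interchanges $(m,\gamma)$ with $(N,\sigma)$, and $(\A^T)^*\A^T=(\A\A^*)^T$ has the same eigenvalues as $\A\A^*$.

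For Part (c), let $m=N$. Choose a unit vector $\bu$ orthogonal to $\bv_1,\dots,\bv_{N-1}$ as a measurable function of these vectors, for instance by Gram--Schmidt. Then $\lambda_{\min}(\bS)\leq\bu^*\bS\bu=|\bv_N^*\bu|^2$. Since $\bu$ does not depend on $\bx_N$, we may average over $\bx_N$ first and then use \eqref{eq: frobenius}:
\[
\E\,\lambda_{\min}(\bS)\leq\frac{\E[\bu^*\bK\bu]}{N}\leq\frac{1+\E\|\bK-\bI\|_F}{N}\leq\frac1N+\left(1-\frac1N\right)^{\frac12}q^{\frac12}.
\]
Finally, $\bS\succeq0$ has unit diagonal, so $\|\bS\|_F^2=\tr\bS^2\leq N\lambda_{\max}(\bS)$. Given the weights, an off-diagonal entry $S_{k,\ell}$ is the average of $N$ i.i.d.\ numbers of modulus one with mean $K_{k,\ell}$. Therefore $\E|S_{k,\ell}|^2=\frac1N+(1-\frac1N)q\geq\frac1N$, and
\[
\E\,\lambda_{\max}(\bS)\geq\frac{\E\|\bS\|_F^2}{N}\geq\frac{N+(N-1)}{N}=2-\frac1N.\qedhere
\]
\end{proof}

\section{Discussion}

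General matrix concentration inequalities must accommodate arbitrary noncommuting summands. A sample in a random feature model adds only a rank-one projection to the Gram matrix. Such a projection and a Hermitian matrix need not be simultaneously diagonalizable, but after a scalar shift they can be made simultaneously nonnegative entry by entry. This is enough to run the scalar argument with no loss in the exponent.

Inequality \eqref{eq: key} is related to the classical route: integrating it in $\theta$ gives $\tr e^{\bH+\theta\bv\bv^*}\leq\tr(e^{\bH}e^{\theta\bv\bv^*})$, the rank-one case of the Golden--Thompson inequality. The restricted isometry estimate in \cite{CS} is a separate result, proved by chaining, and we do not revisit it or the risk bounds.

\appendix

\section{Key Lemmata}

The first lemma is inequality \eqref{eq: key}. The second is the tail bound used in Section \ref{sec: proof}.

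\begin{lemma}[Entrywise comparison]\label{lm: comparison}
Let $\bH\in\mathbb{C}^{N\times N}$ be Hermitian and let $\bv\in\mathbb{C}^N$ be a unit vector. Then $\bv^*e^{\bH+\theta\bv\bv^*}\bv\leq e^{\theta}\,\bv^*e^{\bH}\bv$ for $\theta\geq0$, and the reverse inequality holds for $\theta\leq0$.
\end{lemma}

\begin{lemma}[Rank-one Chernoff bound]\label{lm: tails}
Let $\bv_1,\dots,\bv_m$ be i.i.d.\ random unit vectors in $\mathbb{C}^N$, let $\bS=\sum_{j=1}^m\bv_j\bv_j^*$, and let $\mu,t>0$.
\begin{itemize}
\item[(i)] If $\E\bS\preceq\mu\bI$ and $t\geq\mu$, then $\Prob(\lambda_{\max}(\bS)\geq t)\leq Ne^{-(t-\mu)^2/(2t)}$.
\item[(ii)] If $\E\bS\succeq\mu\bI$ and $t\leq\mu$, then $\Prob(\lambda_{\min}(\bS)\leq t)\leq Ne^{-(t-\mu)^2/(2\mu)}$.
\end{itemize}
\end{lemma}

\section{Proofs of Lemmata \ref{lm: comparison} and \ref{lm: tails}}\label{app: proofs}

\begin{proof}[Proof of Lemma \ref{lm: comparison}]
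Take an orthonormal basis $\bu_2,\dots,\bu_N$ of $\bv^\perp$ that diagonalizes the Hermitian form of $\bH$ on $\bv^\perp$, and multiply each $\bu_k$ by a phase so that $\bv^*\bH\bu_k\geq0$. In the basis $\bv,\bu_2,\dots,\bu_N$, the off-diagonal entries of $\bH$ are nonnegative and $\bv\bv^*=\operatorname{diag}(1,0,\dots,0)$. Adding $c\bI$ to $\bH$ multiplies both sides of the claim by $e^c$, so we may assume that the diagonal entries of $\bH$ are at least $|\theta|$.

Now $\bH+\theta\bv\bv^*$ and $\bH+\theta\bI$ both have nonnegative entries. Entry by entry, the first is at most the second if $\theta\geq0$, and at least the second if $\theta\leq0$. This order passes to all powers, and hence to the exponentials. Comparing the $(1,1)$ entries gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm: tails}]
Let $F(\theta)=\E\tr e^{\theta\bS}$. Since $\bS$ is bounded and the $\bv_j$ are i.i.d., $F'(\theta)=\E\tr(\bS e^{\theta\bS})=m\,\E[\bv_m^*e^{\theta\bS}\bv_m]$. The matrix $\bS'=\bS-\bv_m\bv_m^*$ is independent of $\bv_m$, and $m\,\E[\bv_m\bv_m^*]=\E\bS$. In case (i) we therefore have, for $\theta\geq0$,
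\begin{equation}\label{eq: chain}
e^{-\theta}F'(\theta)\leq m\,\E\big[\bv_m^*e^{\theta\bS'}\bv_m\big]
=\E\tr\big(e^{\theta\bS'}\,\E\bS\big)
\leq\mu\,\E\tr e^{\theta\bS'}
\leq\mu F(\theta).
\end{equation}
The three inequalities use, in order, Lemma \ref{lm: comparison} with $\bH=\theta\bS'$, the hypothesis on $\E\bS$, and the fact that $\lambda_k(\bS')\leq\lambda_k(\bS)$ for every $k$. In case (ii), for $\theta\leq0$, all three are reversed. In either case, integrating $F'/F$ from $0$ to $\theta$ and using $F(0)=N$ gives
\[
F(\theta)\leq N\exp\big(\mu(e^\theta-1)\big)
\]
for $\theta$ of the corresponding sign.

Take $\theta=\log(t/\mu)$, which has that sign. On the event in question $\tr e^{\theta\bS}\geq e^{\theta t}$, so by Markov's inequality its probability is at most
\[
N\exp\left(t-\mu-t\log\frac t\mu\right)
=N\exp\left(-\int_\mu^t\frac{t-s}{s}\,ds\right).
\]
The integral is at least $(t-\mu)^2/(2\max\{t,\mu\})$, which proves both bounds.
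\end{proof}

\end{document}
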